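# A Maximum Principle for Variational Evolution Inequalities with an Arbitrary Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for semilinear parabolic variational inequalities with an arbitrary proper convex lower semicontinuous potential. The linear part satisfies Gårding's inequality. The semilinear term is Lipschitz continuous and Fréchet differentiable along the optimal state. Convex admissible sets, nonconvex pointwise control constraints, and finitely many terminal constraints are allowed. In the adjoint equation, the second derivative of the potential is replaced by limits of secants of its subdifferential, convexified if there are terminal constraints. For symmetric autonomous dynamics and regular data, the same adjoint state satisfies the conservation law for the Hamiltonian. Two examples show that pointwise second derivatives cannot serve instead.

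## 1. Introduction

Let $V\subset H\subset V^*$ be a Gelfand triple. The state equation of this paper is

$$
\begin{gathered}
(x'(t)+Ax(t),x(t)-z)+\phi(x(t))-\phi(z)\le (f(t,x(t))+Bu(t),x(t)-z),\\
z\in V,\quad\text{a.e. }t\in(0,T),\qquad x(0)=x_0 .
\end{gathered}\tag{1}
$$

The operator $A$ satisfies Gårding's inequality, $f(t,\cdot):V\to H$ is Lipschitz continuous, and $\phi:V\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous.

Ju and Jeong [1, Theorems 12 and 13] state optimality conditions for (1) in which the linearized and adjoint equations contain the pointwise derivative $D(\partial\phi)^0(x)$. They assume a convex admissible set, a compact embedding $V\subset H$, a symmetric $A$ compatible with $\phi$, and differentiable Yosida approximations of $\partial\phi$. These hypotheses do not suffice for their formulas (Example 14).

Our main result, Theorem 11, uses none of these hypotheses. It assumes Fréchet differentiability of the state cost, of the terminal constraints, and of $f$ along the optimal state. It provides one adjoint state with the following properties.

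* It satisfies the maximum principle, for convex admissible sets and for arbitrary pointwise control sets.
* It is generated by secants of the subdifferential of step $\epsilon$, with both endpoints within $O(\epsilon)$ of the optimal state. Convex combinations are needed only under terminal constraints.
* It is a Michel–Penot subgradient of the Lagrangian with respect to the forcing. Hence it is the true gradient whenever the solution mapping is Gâteaux differentiable.
* It satisfies an energy inequality and, if the state has a square integrable multiplier, complementarity relations.
* Under the symmetry, autonomy, and regularity assumption (H) below, it satisfies the conservation law for the Hamiltonian.

The adjoint equation of [1] is recovered when $\partial\phi$ is differentiable along the state in an integrated sense (Corollary 12). For integral potentials and states with a multiplier, it holds locally where the integrand is twice differentiable (Corollary 13).

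The closest general theory is that of Barbu [2], where the limiting second-order term is identified for special classes, such as obstacles and locally Lipschitz graphs. Pontryagin principles for particular variational inequalities are given in [3, 4], and recent ones for finite-dimensional sweeping processes in [5, 6]. Directional differentiability is available for Lipschitz nonlinearities [7] and for unilateral and bilateral obstacles [8, 9]. Without control constraints it leads to strong stationarity [7, 8], which is sharper than our sign conditions in those cases. We know of no earlier maximum principle with the properties above for general $\phi$.

Sections 2 and 3 treat the state equation and the admissible variations. In Section 4 we penalize (1) by the Brézis–Ekeland–Nayroles gap [10]. Portinale and Stefanelli [11] proved convergence of minimizers for this penalization; here it is localized at the scale of the penalty parameter. Terminal constraints are handled by Brouwer's theorem and the Michel–Penot derivative [12], following Ioffe [13]. One step is modelled on the mean value inequalities of Clarke and Ledyaev [14]. Adjoints of gradient systems have been related to difference quotients before, in static settings [15, 16]. The last example uses Nash's spirals [17].

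## 2. Regularity for Solutions

All Hilbert spaces are real and separable. The norms of $V$ and $H$ are $\|\cdot\|$ and $|\cdot|\le\|\cdot\|$. We write $(\cdot,\cdot)$ for pairings and inner products, and $\langle\cdot,\cdot\rangle$ for their integrals over $(0,T)$. Put

$$
\mathcal V=L^2(0,T;V),\qquad \mathcal X=\mathcal V\cap C([0,T];H),\qquad \mathcal W=\mathcal V\cap W^{1,2}(0,T;V^*)\subset\mathcal X,
$$

and $\mathcal W_0=\{h\in\mathcal W:h(0)=0\}$. Throughout, $x_0$ lies in the $H$-closure of $D(\phi)$, and $A\in\mathcal L(V,V^*)$ satisfies $(Av,v)\ge\omega_1\|v\|^2-\omega_2|v|^2$ with $\omega_1>0$, $\omega_2\ge0$. We also assume the following.

**(F)** The map $f:(0,T)\times V\to H$ is measurable in $t$, $f(\cdot,0)\in L^2(0,T;H)$, and $|f(t,v_1)-f(t,v_2)|\le L\|v_1-v_2\|$.

Set $\omega=\omega_2+L^2/(2\omega_1)$.

**Lemma 1.** *Let $y_i\in\mathcal W$ and $\xi_i,b_i\in\mathcal V^*$ satisfy $y_i'+Ay_i+\xi_i=f(t,y_i)+b_i$ for $i=1,2$. Put $X=y_1-y_2$. Suppose that $(\xi_1-\xi_2,X)\ge-\gamma-\frac{\omega_1}4\|X\|^2$ a.e., where $0\le\gamma\in L^1(0,T)$. Then*

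$$
\tfrac12|X(t)|^2+\tfrac{\omega_1}4\int_0^t\|X\|^2\le\tfrac12|X(0)|^2+\int_0^t\big[\omega|X|^2+(b_1-b_2,X)+\gamma\big].\tag{2}
$$

*If $b_1-b_2=d_1+d_2$, then, with $C_0=C_0(\omega_1,\omega,T)$,*

$$
\|X\|_{\mathcal X}\le C_0\big(|X(0)|+\|d_1\|_{\mathcal V^*}+\|d_2\|_{L^1(0,T;H)}+\|\gamma\|_{L^1}^{1/2}\big).\tag{3}
$$

*Proof.* Testing the difference of the equations with $X$ gives (2). The inequalities of Young and Gronwall give (3). ∎

A *strong solution* with forcing $b\in\mathcal V^*$ is an $x\in\mathcal W$ with $x'+Ax+\partial\phi(x)\ni f(t,x)+b$ a.e. A *solution* with data $(x_0,b)$ is a limit in $\mathcal X$ of strong solutions whose data converge to $(x_0,b)$ in $H\times\mathcal V^*$. The next fact is standard.

**Proposition 2.** *Each $b\in\mathcal V^*$ determines a unique solution $S(b)$. Estimates (2) and (3) hold for solutions, with $\gamma=0$.*

*Proof.* Lemma 1 gives uniqueness and the estimates.

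First let $f(t,v)=-\omega_2v$. By coercivity, $v+\lambda(A+\omega_2+\partial\phi)v\ni a$ is solvable for all $a\in H$ and $\lambda>0$ [18, Chapter 2]. If $a\in D(\phi)$, testing with $v-a$ gives $|v-a|^2=O(\lambda)$. Thus the part of $A+\omega_2+\partial\phi$ in $H$ is maximal monotone, and its domain is $H$-dense in $D(\phi)$. For initial values in this domain and $b\in C^1([0,T];H)$, the Cauchy problem has a Lipschitz solution in $H$ [19, Proposition 3.3]. It is bounded in $V$ by coercivity, so it is strong. Density and (3) now define a solution mapping $S_0$.

For general $f$, the energy estimate shows that $y\mapsto S_0(b+f(\cdot,y)+\omega_2y)$ is a contraction of $\mathcal V$ with the weight $e^{-\beta t}$, for large $\beta$. Its fixed point is a solution. ∎

**Lemma 3.** (1) *For $b$ in a bounded subset of $\mathcal V^*$, the solution $x=S(b)$ lies in $D(\phi)$ a.e. and satisfies*

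$$
\int_0^{T-s}|x(t+s)-x(t)|^2dt\le Cs.\tag{4}
$$

(2) *For finitely many $i$, let $\chi_i^n:(0,T)\to[0,1]$ converge weakly in $L^2$ to constants $\beta_i$, and let $b_i^n\to b_i$ in $\mathcal V^*$. Then $S(\sum_i\chi_i^nb_i^n)\to S(\sum_i\beta_ib_i)$ in $\mathcal X$.*

*Proof.* (1) Subtracting an affine minorant, we may assume $\phi\ge0$. For a strong solution and $z\in D(\phi)$,

$$
\tfrac12\tfrac d{d\tau}|x(\tau)-z|^2+\phi(x(\tau))\le\phi(z)+\big((b+f(\cdot,x)-Ax)(\tau),x(\tau)-z\big).
$$

Here $b+f(\cdot,x)-Ax$ is bounded in $\mathcal V^*$. A fixed $z$ gives a bound for $\int\phi(x)$. Next take $z=x(t)$, and integrate over $\tau\in(t,t+s)$ and then over $t$. This gives (4). Both bounds pass to limits.

(2) By (3) and density, we may assume $b_i^n=b_i\in C([0,T];H)$. Let $X_n$ be the difference of the two solutions. By (4) and the Kolmogorov–Riesz theorem, the scalar functions $1_{(0,t)}(b_i,X_n)$, for all $n$ and $t$, form a precompact subset of $L^2(0,T)$. Hence $\int_0^t(\chi_i^n-\beta_i)(b_i,X_n)\to0$ uniformly in $t$. Apply (2) and Gronwall's inequality. ∎

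We fix a representation

$$
\phi=j\circ K,\qquad K\in\mathcal L(V,Z),\tag{5}
$$

where $j$ is proper, convex, and lower semicontinuous on a Hilbert space $Z$, identified with its dual. This is no restriction, since $Z$ may be a copy of $V$. In applications $K$ can also be an embedding, a trace, or a gradient.

Put $\mathcal Z=L^2(0,T;Z)$. Let $j_\lambda$ be the Moreau envelope of $j$, and let $\phi_\lambda=j_\lambda\circ K$. Then $\phi_\lambda\uparrow\phi$ as $\lambda\downarrow0$, and $\phi_\lambda'$ is monotone with Lipschitz constant $\|K\|^2/\lambda$. The problem with $\phi_\lambda$ in place of $\phi$ therefore has a strong solution $S_\lambda(b)$ for all data [18, Chapter 2].

**Lemma 4.** *$S_\lambda(b)\to S(b)$ in $\mathcal X$ as $\lambda\downarrow0$, uniformly on compact subsets of $\mathcal V^*$.*

*Proof.* By (3), it suffices to treat fixed data that have a strong solution $x$. Let $\xi\in\partial\phi(x)$ be the corresponding selection, and put

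$$
\gamma_\lambda(t)=\sup_{v\in V}\big[\phi(x)+(\xi,v-x)-\phi_\lambda(v)-\tfrac{\omega_1}4\|v-x\|^2\big]\ge0 .
$$

An affine minorant of $\phi_1$ shows that $\gamma_1\in L^1$. For fixed $t$, the maximizers remain bounded as $\lambda\downarrow0$. Weak compactness and $\phi_\lambda\uparrow\phi$ then give $\gamma_\lambda(t)\downarrow0$. By convexity of $\phi_\lambda$, Lemma 1 applies to $S_\lambda(b)$ and $x$ with $\gamma=\gamma_\lambda$. ∎

**Lemma 5.** *If $A$ is symmetric and $x_0\in D(\phi)$, then $S(b)$ is strong for $b\in L^2(0,T;H)$, and $b\mapsto S(b)'$ is continuous in $L^2(0,T;H)$.*

*Proof.* The function $E(v)=\frac12((A+\omega_2)v,v)+\phi(v)$, extended by $\infty$, is convex and lower semicontinuous on $H$. The solution satisfies $x'+\partial E(x)\ni\tilde b:=b+f(\cdot,x)+\omega_2x$. By [19, Theorem 3.6], $x'\in L^2(0,T;H)$ and

$$
\langle x',x'\rangle+E(x(T))=E(x_0)+\langle\tilde b,x'\rangle .
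$$

Let $b_n\to b$. Then $\tilde b_n\to\tilde b$, and the identity gives $x_n'\rightharpoonup x'$. Lower semicontinuity of $E$ gives $\limsup\langle x_n',x_n'\rangle\le\langle x',x'\rangle$. ∎

## 3. Optimal Control Problems

Let $Y$ be a Hilbert space, $B\in\mathcal L(Y,V^*)$, and $x(v)=S(Bv)$. Let $\Theta:\mathcal V\times H\to\mathbb R$ and $\Gamma:H\to\mathbb R^k$ be Fréchet differentiable, and let $\mathcal C\subset\mathbb R^k$ be closed and convex. We abbreviate $\Theta(y,y(T))$ to $\Theta(y)$. The problem is

$$
\text{minimize }J(v)=\Theta(x(v))+N(v)\quad\text{subject to}\quad v\in\mathcal U_{ad},\quad\Gamma(x(v)(T))\in\mathcal C.\tag{6}
$$

The case $k=0$ means that there is no terminal constraint. We assume one of the following two conditions.

**(C)** $\mathcal U_{ad}\subset L^2(0,T;Y)$ is convex, and $N:\mathcal U_{ad}\to\mathbb R$ is convex.

**(P)** $\mathcal U_{ad}=\{v\in L^2(0,T;Y):v(t)\in U\text{ a.e.}\}$ for an arbitrary set $U\subset Y$. Moreover $N(v)=\int_0^TN_0(v(t))dt$, where $N_0$ is continuous and $|N_0(v)|\le C(1+\|v\|_Y^2)$.

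The existence statement of [1] also holds without symmetry or compatibility.

**Proposition 6.** *Let $V\subset H$ be compact, $B\in\mathcal L(Y,H)$, and $\Theta\ge0$. Let $\mathcal U_{ad}$ be closed and convex, and let $N(v)=\langle Rv,v\rangle$ with $R$ bounded, symmetric, and coercive. If (6) is feasible, it has a solution.*

*Proof.* A subsequence of a minimizing sequence satisfies $u_n\rightharpoonup u\in\mathcal U_{ad}$. By (4) and [20, Theorem 3], the states are precompact in $L^2(0,T;H)$. Hence $\int_0^t(B(u_n-u),x(u_n)-x(u))\to0$ uniformly in $t$, and (2) gives $x(u_n)\to x(u)$ in $\mathcal X$. Finally, $N$ is weakly lower semicontinuous. ∎

From now on, $u$ is a local minimizer of (6) in $L^2(0,T;Y)$, $b=Bu$, and $x=S(b)$. The next assumption is used only for the Hamiltonian.

**(H)** Condition (P) holds, $A$ is symmetric, $x_0\in D(\phi)$, $B\in\mathcal L(Y,H)$, and $f$ is independent of $t$. Moreover,

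$$
\Theta(y)=\int_0^T\|Gy-z_d\|_M^2\,dt+\Theta_T(y(T)),
$$

where $M$ is a Hilbert space, $G\in\mathcal L(H,M)$, and $z_d\in C^1([0,T];M)$.

Under (H), put

$$
e(t)=\|Gx(t)-z_d(t)\|_M^2+N_0(u(t))+2\int_0^t(Gx-z_d,z_d')\,ds .
$$

Let $\mathcal K\subset\mathcal V^*\times\mathbb R$ be the convex cone of pairs

$$
w=\sum_i\alpha_iB(v_i-u)+\theta x',\qquad c=\sum_i\alpha_i\big(N(v_i)-N(u)\big)+\int_0^T\theta e\,dt .\tag{7}
$$

The sums are finite, $\alpha_i\ge0$, and $v_i\in\mathcal U_{ad}$. Under (H), $\theta$ is any bounded measurable function of mean zero. Otherwise the terms containing $\theta$ are omitted.

**Lemma 7.** *Let $(w_a,c_a)$ be the convex combination, with weight vector $a$, of finitely many fixed elements of $\mathcal K$. For small $\delta>0$ there are controls $v_{\delta,a}\in\mathcal U_{ad}$, continuous in $a$, such that, uniformly in $a$ as $\delta\downarrow0$, we have $v_{\delta,a}\to u$ and*

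$$
\begin{aligned}
x(v_{\delta,a})(T)&=S(b+\delta w_a)(T)+o(\delta),\\
J(v_{\delta,a})&\le\Theta(S(b+\delta w_a))+N(u)+\delta c_a+o(\delta).
\end{aligned}\tag{8}
$$

*Proof.* We use (7) with fixed $v_i$, and with $\alpha_i$ and $\theta$ linear in $a$. Under (C), take $u+\delta\sum\alpha_i(v_i-u)$.

Under (P), put $v_0=u$, $\beta_i=\delta\alpha_i$ for $i\ge1$, $\beta_0=1-\delta\sum\alpha_i$, and $\tau(t)=t+\delta\int_0^t\theta$. Divide $[0,T]$ into $n$ equal intervals, and split each into consecutive pieces of relative lengths $\beta_i$. Let $\chi_i^n$ be the indicator of the union of the $i$th pieces. The control $v^n=(\sum\chi_i^nv_i)\circ\tau^{-1}$ is admissible and continuous in $a$. Set $b_\delta=\sum\beta_iBv_i$. As $n\to\infty$,

$$
x(v^n)\to X:=S(b_\delta\circ\tau^{-1}),\qquad N(v^n)\to\int_0^T(1+\delta\theta)\sum\beta_iN_0(v_i)\,dt,
$$

and $\|v^n-u\|_{L^2}^2\to\sum\beta_i\|v_i\circ\tau^{-1}-u\|_{L^2}^2$. The first limit follows from Lemma 3. All three limits also hold along sequences $a_n\to a$, so they are uniform in $a$. Choose $n$ so that the errors are at most $\delta^2$. If the terms with $\theta$ are absent, this proves the lemma.

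Under (H), $X\circ\tau$ is a strong solution with forcing $b_\delta+\delta\theta\,X'\circ\tau$. By Lemma 5, $X'\circ\tau\to x'$ in $L^2(0,T;H)$ as $\delta\downarrow0$, uniformly in $a$. Thus $X\circ\tau=S(b+\delta w_a)+o(\delta)$ in $\mathcal X$. The tracking cost of $X$ equals

$$
\int_0^T(1+\delta\theta)\,\|G(X\circ\tau)-z_d\circ\tau\|_M^2\,dt .
$$

Insert $z_d\circ\tau=z_d+\delta z_d'\int_0^t\theta+o(\delta)$ and integrate by parts. This gives (8). ∎

## 4. Necessary Conditions for Optimality

The only differentiability imposed on the state equation is the following.

**(F1)** For a.e. $t$, the map $f(t,\cdot):V\to H$ is Fréchet differentiable at $x(t)$.

Put $\mathcal A(t)=A-\partial_2f(t,x(t))$. Then $(\mathcal Av,v)+\omega|v|^2\ge\frac{\omega_1}2\|v\|^2$. For $\nu=(\nu_0,\hat\nu)\in\mathbb R\times\mathbb R^k$, define $g\in\mathcal V^*$ and $g_T\in H$ through the partial derivatives in

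$$
\ell(y)=\nu_0\Theta'(x)y+\hat\nu\cdot\Gamma'(x(T))y(T)=\langle g,y\rangle+(g_T,y(T)).
$$

For $w\in\mathcal V^*$, set

$$
\Delta_\delta(w)=\frac{\ell(S(b+\delta w)-x)}{\delta},\qquad
\Delta^\diamond(w)=\sup_{\tilde w\in\mathcal V^*}\limsup_{\delta\downarrow0}\big[\Delta_\delta(\tilde w+w)-\Delta_\delta(\tilde w)\big].\tag{9}
$$

The functions $\Delta_\delta$ have the common Lipschitz constant $C_0\|\ell\|_{\mathcal X^*}$. The Michel–Penot derivative $\Delta^\diamond$ is sublinear in $w$ and continuous in $(\nu,w)$.

With each $p\in\mathcal V$ we associate $\mu\in\mathcal W_0^*$ by

$$
\langle h'+\mathcal Ah,p\rangle+\mu(h)=\ell(h),\qquad h\in\mathcal W_0.\tag{10}
$$

This is the weak form of $-p'+\mathcal A^*p+\mu=g$, $p(T)=g_T$. The task is to describe $\mu$.

We call $\sigma\in\mathcal Z$ a *multiplier* of $x$ if $x\in\mathcal W$, $\sigma\in\partial j(Kx)$ a.e., and $x'+Ax+K^*\sigma=f(\cdot,x)+b$. When $Z=V$ and $K=I$, a multiplier exists exactly if $x$ is strong, for example under the hypotheses of Lemma 5.

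**Definition 8.** A function $p\in\mathcal V$ is a *secant adjoint state* if there are $\epsilon_n\downarrow0$, $0<\lambda_n\le\epsilon_n^2$, $p_n\in\mathcal W$, $r_n\to0$ in $\mathcal V^*$, and $z_n^i,\eta_n^i\in\mathcal Z$ with $\eta_n^i\in\partial j(z_n^i)$ a.e. ($i=1,2$), such that $p_n\rightharpoonup p$ in $\mathcal V$ and

$$
-p_n'+\mathcal A^*p_n+K^*m_n=g+r_n,\qquad p_n(T)=g_T,\qquad m_n=\frac{\eta_n^2-\eta_n^1}{\epsilon_n},\tag{11}
$$

$$
Kp_n=\frac{z_n^2-z_n^1}{\epsilon_n}+\lambda_nm_n,\qquad\|z_n^i-Kx\|_{\mathcal Z}=O(\epsilon_n),\tag{12}
$$

$$
\langle\eta_n^i-\sigma,z_n^i-Kx\rangle=O(\epsilon_n^2)\quad\text{for each multiplier }\sigma\text{ of }x.\tag{13}
$$

The set of secant adjoint states is denoted by $\mathcal P$.

Monotonicity and (12) give $(m_n,Kp_n)\ge\lambda_n\|m_n\|_Z^2$ a.e. Testing (11) with $p_n$ therefore bounds $\|p_n\|_{\mathcal X}$ and $\lambda_n\|m_n\|_{\mathcal Z}^2$. Consequently,

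$$
\frac{z_n^2-z_n^1}{\epsilon_n}\rightharpoonup Kp\ \text{ in }\mathcal Z,\qquad
\Big\langle\frac{\eta_n^2-\eta_n^1}{\epsilon_n},Kh\Big\rangle\to\mu(h)\ \text{ for }h\in\mathcal W_0.\tag{14}
$$

**Lemma 9.** *The set $\mathcal P$ is bounded in $\mathcal V\cap L^\infty(0,T;H)$. Every $p$ in its closed convex hull $\overline{\rm co}\,\mathcal P\subset\mathcal V$ satisfies, for a.e. $s$,*

$$
\tfrac12e^{2\omega s}|p(s)|^2+\int_s^Te^{2\omega t}\big[(\mathcal Ap,p)+\omega|p|^2-(g,p)\big]dt\le\tfrac12e^{2\omega T}|g_T|^2.\tag{15}
$$

*If $\sigma$ is a multiplier of $x$, then for $h\in\mathcal W_0$ and $q\in\mathcal Z$, with $\delta\to0$ through both signs,*

$$
\int_0^T\big[j(Kx+\delta Kh)-j(Kx)-\delta(\sigma,Kh)\big]=o(\delta^2)\quad\Longrightarrow\quad\mu(h)=0,\tag{16}
$$

$$
\int_0^T\big[j^*(\sigma+\delta q)-j^*(\sigma)-\delta(q,Kx)\big]=o(\delta^2)\quad\Longrightarrow\quad\langle q,Kp\rangle=0.\tag{17}
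$$

*Proof.* Each conclusion defines a closed convex subset of $\mathcal V$, so let $p\in\mathcal P$. Testing (11) with $e^{2\omega t}p_n$ gives (15) for $p_n$, with an error tending to zero uniformly in $s$. Closed convex sets are weakly closed, so (15) follows, and with it the bound.

For $\eta\in\partial j(z)$ and $v\in Z$, adding two subgradient inequalities gives

$$
(\eta-\sigma,v)\le(\eta-\sigma,z-Kx)+j(Kx+v)-j(Kx)-(\sigma,v).\tag{18}
$$

Take $v=\pm R\epsilon_nKh$ and integrate. By (13),

$$
\limsup_n\epsilon_n^{-1}|\langle\eta_n^i-\sigma,Kh\rangle|\le C/R
$$

for every $R>0$. Together with (14), this proves (16). The same argument for $j^*$ proves (17). ∎

The next lemma constructs secant adjoint states. It is essential that $C_1$ does not depend on the size of $\mathcal B$.

**Lemma 10.** *There is a constant $C_1$, depending only on $C_0$ and $\|\ell\|_{\mathcal X^*}$, with the following property. Let $\mathcal B\subset\mathcal V^*$ be nonempty, compact, and convex. Let $\Pi:\mathcal B\to\mathbb R$ be convex and continuous, and let $\epsilon_n\downarrow0$. Then there are a subsequence, $w_*\in\mathcal B$, and $p\in\mathcal P$ such that, for all $w\in\mathcal B$,*

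$$
\limsup_n\big[(\Delta_{\epsilon_n}+\Pi)(w_*)-(\Delta_{\epsilon_n}+\Pi)(w)\big]\le C_1,\tag{19}
$$

$$
\langle w-w_*,p\rangle+\Pi(w)-\Pi(w_*)\ge0.\tag{20}
$$

*Proof.* **Step 1: linearization of $f$.** Let $f^\natural(t,y)=f(t,x)+\partial_2f(t,x)(y-x)$. It satisfies (F) with the same $L$. Denote its solution mappings by $S^\natural$ and $S_\lambda^\natural$.

For $y=S(b+\epsilon w)$ we have $|f(t,y)-f^\natural(t,y)|=\rho_\epsilon(t)\|y-x\|$, where $\rho_\epsilon\le2L$ and $\rho_\epsilon\to0$ in measure. This difference is therefore $o(\epsilon)$ in $L^1(0,T;H)$. By (3), $S^\natural(b+\epsilon w)-S(b+\epsilon w)=o(\epsilon)$, uniformly on the compact set $\mathcal B$.

Fix a small $\epsilon=\epsilon_n$. By Lemmas 3 and 4, we can choose $\lambda\le\epsilon^2$ so that $y^w:=S_\lambda^\natural(b+\epsilon w)$ satisfies

$$
\|y^w-S(b+\epsilon w)\|_{\mathcal X}\le\epsilon\quad(w\in\mathcal B),\qquad\|(I+\lambda\partial j)^{-1}Kx-Kx\|_{\mathcal Z}\le\epsilon.\tag{21}
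$$

Write $\psi=\phi_\lambda$.

**Step 2: penalization.** For $(\zeta,w)\in\mathcal V^*\times\mathcal B$, let $y\in\mathcal W$ solve the affine problem

$$
y'+Ay+\zeta=f^\natural(t,y)+b+\epsilon w,\qquad y(0)=x_0.\tag{22}
$$

Put $\gamma=\psi(y)+\psi^*(\zeta)-(\zeta,y)\ge0$, $\mathcal G=\int_0^T\gamma$, and

$$
I(\zeta,w)=\epsilon^{-1}\ell(y-x)+\epsilon^{-2}\mathcal G+\Pi(w).
$$

This functional is lower semicontinuous. Fenchel's inequality for the pairs $(\zeta,y^w)$ and $(\psi'(y^w),y)$ gives $(\zeta-\psi'(y^w),y-y^w)\ge-\gamma$. Hence $\|y-y^w\|_{\mathcal X}\le C_0\mathcal G^{1/2}$ by Lemma 1, and

$$
I(\zeta,w)\ge(\Delta_\epsilon+\Pi)(w)-\|\ell\|-\tfrac12C_0^2\|\ell\|^2+\tfrac12\epsilon^{-2}\mathcal G .
$$

For $\zeta=\psi'(y^w)$ we have $\mathcal G=0$ and $I\le(\Delta_\epsilon+\Pi)(w)+\|\ell\|$.

Let $\kappa=\min\{\epsilon,\lambda/(1+\|K\|^2)\}$. Ekeland's principle [21] gives a point $(\zeta,w)$ with $I(\zeta,w)\le\min_{\mathcal B}(\Delta_\epsilon+\Pi)+\|\ell\|$ that minimizes

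$$
(\tilde\zeta,\tilde w)\mapsto I(\tilde\zeta,\tilde w)+\kappa\|\tilde\zeta-\zeta\|_{\mathcal V^*}+\kappa\|\tilde w-w\|_{\mathcal V^*}.
$$

With $C_1=2\|\ell\|+\frac12C_0^2\|\ell\|^2$, this point satisfies

$$
(\Delta_\epsilon+\Pi)(w)-\min_{\mathcal B}(\Delta_\epsilon+\Pi)+\tfrac12\epsilon^{-2}\mathcal G\le C_1.\tag{23}
$$

In particular, $X:=y-x$ is $O(\epsilon)$ in $\mathcal X$.

**Step 3: the adjoint state.** Let $p\in\mathcal W$ solve

$$
-p'+\mathcal A^*p+\epsilon^{-1}(\zeta-\psi'(y))=g,\qquad p(T)=g_T.
$$

Apart from the convex terms $\epsilon^{-2}\int\psi^*(\zeta)$ and $\Pi$, the functional $I$ is differentiable. By (22) and integration by parts, the derivative of the differentiable part in a direction $(\dot\zeta,\dot w)$ is

$$
\langle\dot w,p\rangle-\epsilon^{-2}\langle\dot\zeta,y+\epsilon p\rangle .
$$

Minimality in $w$ gives

$$
\langle\tilde w-w,p\rangle+\Pi(\tilde w)-\Pi(w)\ge-\kappa\|\tilde w-w\|_{\mathcal V^*},\qquad\tilde w\in\mathcal B.\tag{24}
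$$

Minimality in $\zeta$ gives $y+\epsilon p+d\in\partial\psi^*(\zeta)$ a.e., for some $d$ with $\|d\|_{\mathcal V}\le\kappa\epsilon^2$. Equivalently, $\zeta=\psi'(y+\epsilon p+d)$. Thus $r=\epsilon^{-1}(\psi'(y+\epsilon p)-\zeta)$ satisfies $\|r\|_{\mathcal V^*}\le\epsilon$. Define

$$
\begin{aligned}
\eta^1&=j_\lambda'(Ky),&z^1&=Ky-\lambda\eta^1,\\
\eta^2&=j_\lambda'(Ky+\epsilon Kp),&z^2&=Ky+\epsilon Kp-\lambda\eta^2,
\end{aligned}
$$

and $m=(\eta^2-\eta^1)/\epsilon$. Then $\eta^i\in\partial j(z^i)$, and (11) and the identity in (12) hold. As noted after Definition 8, $p$ is therefore bounded in $\mathcal X$. The estimate in (12) follows from (21), because the resolvent is nonexpansive.

**Step 4: proof of (13).** If $\sigma$ is a multiplier, then

$$
X'+\mathcal AX+K^*(\eta^2-\sigma)=\epsilon(w+r),\qquad X(0)=0.
$$

Testing with $X$ gives $\langle\eta^2-\sigma,KX\rangle=O(\epsilon^2)$. Next test this equation with $p$ and (11) with $X$, and subtract. The time derivatives leave only a terminal term, and we obtain

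$$
\langle\eta^2-\sigma,Kp\rangle-\langle m,KX\rangle=\epsilon\langle w+r,p\rangle-\ell(X)-\langle r,X\rangle=O(\epsilon).
$$

Since $-\langle\eta-\sigma,\eta\rangle\le\frac14\|\sigma\|_{\mathcal Z}^2$ for every $\eta$, it follows that

$$
\begin{aligned}
\sum_{i=1}^2\langle\eta^i-\sigma,z^i-Kx\rangle
&\le2\langle\eta^2-\sigma,KX\rangle+\epsilon\big[\langle\eta^2-\sigma,Kp\rangle-\langle m,KX\rangle\big]+\tfrac\lambda2\|\sigma\|_{\mathcal Z}^2\\
&=O(\epsilon^2).
\end{aligned}
$$

Both summands on the left are nonnegative, which proves (13).

Finally, pass to a subsequence along which $w$ converges strongly and $p$ weakly. Then (23) and (24) give (19) and (20). ∎

**Theorem 11.** *Assume (F), (F1), and either (C) or (P). Let $u$ be a local minimizer of (6). Then there are $\nu=(\nu_0,\hat\nu)\ne0$, with $\nu_0\ge0$ and $\hat\nu$ normal to $\mathcal C$ at $\Gamma(x(T))$, and $p\in\mathcal V\cap L^\infty(0,T;H)$ with the following properties.*

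(1) *We have $p\in\overline{\rm co}\,\mathcal P$. In particular, the adjoint equation (10) holds together with (15), and with (16) and (17) for every multiplier of $x$. If $k=0$, then $\nu_0=1$ and $p$ belongs to the weak closure of $\mathcal P$ itself.*

(2) *For all $v\in\mathcal U_{ad}$,*

$$
\langle B(v-u),p\rangle+\nu_0\big(N(v)-N(u)\big)\ge0.\tag{25}
$$

*Under (P), for a.e. $t$,*

$$
(Bu(t),p(t))+\nu_0N_0(u(t))=\min_{v\in U}\big[(Bv,p(t))+\nu_0N_0(v)\big].\tag{26}
$$

(3) *We have $\langle w,p\rangle\le\Delta^\diamond(w)$ for all $w\in\mathcal V^*$. In particular, $p=DS(b)^*\ell$ if $S$ is Gâteaux differentiable at $b$.*

(4) *Under (H), the function $(x'(t),p(t))+\nu_0e(t)$ is a.e. equal to a constant.*

*Proof.* **Step 1: choice of $\nu$.** Let $\Sigma=\{\nu:|\nu|=1,\ \nu_0\ge0\}$ and $\mathcal D=[0,\infty)\,(\mathcal C-\Gamma(x(T)))$. We claim that some $\nu\in\Sigma$ satisfies

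$$
\Delta^\diamond(w)+\nu_0c-\hat\nu\cdot d\ge0\qquad\text{for all }(w,c)\in\mathcal K,\ d\in\mathcal D.\tag{27}
$$

Suppose not. The left side is continuous in $\nu$ and convex in $(w,c,d)$. A finite partition of unity on $\Sigma$ therefore gives triples $(w_\nu,c_\nu,d_\nu)$ at which it is at most some $-\beta<0$. These triples are convex combinations of finitely many fixed ones, with weights continuous in $\nu$.

Let $v_\nu$ be the corresponding controls from Lemma 7, and put

$$
E(\nu)=\Gamma(x(v_\nu)(T))-\Gamma(x(T))-\delta d_\nu .
$$

We have $\limsup_\delta\Delta_\delta\le\Delta^\diamond$, and the functions $\nu\mapsto\Delta_\delta(w_\nu)$ are equicontinuous. Hence (8) gives, for all small $\delta$,

$$
\nu_0\big(J(v_\nu)-J(u)\big)+\hat\nu\cdot E(\nu)<0,\qquad\nu\in\Sigma.\tag{28}
$$

The map $\nu\mapsto\hat\nu$ identifies $\Sigma$ with the closed unit ball of $\mathbb R^k$. On its boundary, $\hat\nu\cdot E(\nu)<0$. By Brouwer's theorem the continuous map $E$ has a zero; for $k=0$ this is trivial. At this zero $v_\nu$ is feasible, and (28) gives $J(v_\nu)<J(u)$. This contradicts local optimality and proves (27). Taking $(w,c)=0$ shows that $\hat\nu$ is normal to $\mathcal C$.

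**Step 2: assertions (2)–(4).** Define

$$
\pi(w)=\inf\{\Delta^\diamond(w+w_1)+\nu_0c_1:(w_1,c_1)\in\mathcal K\}.
$$

By (27), $-\Delta^\diamond(-w)\le\pi(w)\le\Delta^\diamond(w)$. Thus $\pi$ is finite, sublinear, and continuous. The Hahn–Banach theorem gives $p\in\mathcal V$ with

$$
\langle w,p\rangle\le\pi(w),\qquad w\in\mathcal V^*.\tag{29}
$$

Every such $p$ satisfies assertion (3). It also satisfies $\langle w,p\rangle+\nu_0c\ge0$ on $\mathcal K$, because $\pi(-w)\le\nu_0c$ there. This gives (25). Replacing $u$ on measurable sets by points of a countable dense subset of $U$ gives (26). Under (H), we obtain $\int\theta\,[(x',p)+\nu_0e]=0$ for every bounded $\theta$ of mean zero, which is assertion (4).

**Step 3: $p\in\overline{\rm co}\,\mathcal P$.** Let $w\ne0$ and $a<\Delta^\diamond(w)$. There are $\tilde w$, $\beta>0$, and $\delta_n\downarrow0$ such that

$$
\Delta_{\delta_n}(\tilde w+w)-\Delta_{\delta_n}(\tilde w)\ge a+\beta .
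$$

Take $R>C_1/\beta$ and apply Lemma 10 with

$$
\epsilon_n=\delta_n/R,\qquad\mathcal B=\{R(\tilde w+sw):0\le s\le1\},\qquad\Pi=-Ras .
$$

Since $\Delta_{\epsilon_n}(R\,\cdot)=R\Delta_{\delta_n}$, inequality (19) shows that $w_*$ is not the endpoint $s=1$. By (20), some $\tilde p\in\mathcal P$ satisfies $\langle w,\tilde p\rangle\ge a$. Therefore

$$
\langle w,p\rangle\le\Delta^\diamond(w)\le\sup_{\tilde p\in\mathcal P}\langle w,\tilde p\rangle ,
$$

and separation gives $p\in\overline{\rm co}\,\mathcal P$.

**Step 4: the case $k=0$.** Now $\nu_0=1$, and Lemma 7 gives $\liminf_\delta\Delta_\delta(w_1)+c_1\ge0$ on $\mathcal K$. By (9), $\limsup_\delta[\Delta_\delta(w_1)-\Delta_\delta(w)]\le\Delta^\diamond(w_1-w)$. Combining the two inequalities yields

$$
\liminf_{\delta\downarrow0}\Delta_\delta(w)+\pi(-w)\ge0,\qquad w\in\mathcal V^*.\tag{30}
$$

Let $E_l$ be increasing finite-dimensional subspaces with dense union in $\mathcal V^*$. Apply Lemma 10 on the closed ball of radius $l(C_1+1)$ in $E_l$, with $\Pi(w)=\pi(-w)+\|w\|_{\mathcal V^*}/l$. Inequality (19) at $w=0$ and (30) give $\|w_*\|_{\mathcal V^*}\le lC_1$. So $w_*$ is an interior point of the ball. By (20) and sublinearity of $\Pi$, we obtain $p^l\in\mathcal P$ with

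$$
\langle w,p^l\rangle\le\pi(w)+\|w\|_{\mathcal V^*}/l,\qquad w\in E_l .
$$

By Lemma 9, a subsequence of $p^l$ converges weakly. Its limit satisfies (29), and we take it as $p$. ∎

Under (C) with $N(v)=\langle Rv,v\rangle$ as in Proposition 6, inequality (25) becomes $\langle B^*p+2\nu_0Ru,v-u\rangle\ge0$. For $k=0$, the next corollary thus gives the system proposed in [1, Theorem 13].

**Corollary 12.** *In Theorem 11, let $x$ be strong, with selection $\xi\in\partial\phi(x)$. Let $Q(t)\in\mathcal L(V,V^*)$ be nonnegative, uniformly bounded, and strongly measurable. Suppose that for every $h\in\mathcal W_0$ there are selections $\xi_\delta\in\partial\phi(x+\delta h)$ with $(\xi_\delta-\xi)/\delta\to Qh$ in $\mathcal V^*$ as $\delta\downarrow0$. Then*

$$
-p'+\mathcal A^*p+Q^*p=g,\qquad p(T)=g_T.
$$

*Proof.* Given $w\in\mathcal V^*$, let $h\in\mathcal W_0$ solve $h'+\mathcal Ah+Qh=w$. Then $x+\delta h$ is a strong solution with forcing $b+\delta w+o(\delta)$. Hence $DS(b)w=h$, and Theorem 11(3) applies. ∎

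**Corollary 13.** *In Theorem 11, let $\Omega$ be a bounded domain, $\Omega_T=(0,T)\times\Omega$, $Z=L^2(\Omega;\mathbb R^d)$, and $j(z)=\int_\Omega j_0(z)$, where $j_0$ is proper, convex, and lower semicontinuous.*

(1) *Let $\sigma$ be a multiplier. Suppose that on a measurable set $D\subset\Omega_T$ there are a constant $c>0$ and a bounded measurable matrix field $Q$ such that, pointwise a.e.,*

$$
\begin{gathered}
j_0(Kx+v)-j_0(Kx)-\sigma\cdot v\le c|v|^2\qquad(|v|\le1/c),\\
\eta=\sigma+Q(z-Kx)+o(|z-Kx|)\qquad(\eta\in\partial j_0(z),\ z\to Kx).
\end{gathered}
$$

*Then $\mu(h)=\int_DQKp\cdot Kh$ for all $h\in\mathcal W_0$ such that $Kh$ is bounded and vanishes outside $D$.*

(2) *Let $V=H_0^1(\Omega)$, $H=Z=L^2(\Omega)$, $K$ the embedding, $-A$ the Laplacian, $f=0$, and $g\in L^2(\Omega_T)$. Then $\mu$, as a distribution on $\Omega_T$, is a finite measure. If $k=0$, the sign condition $\mu p\ge0$ holds in the distributional form*

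$$
(-\partial_t+A)(p^2)+2|\nabla p|^2\le2gp.\tag{31}
$$

*Proof.* (1) The assertion is closed and affine in $p$, so let $p\in\mathcal P$. Use (18) pointwise, with $v$ parallel to $\eta_n^i-\sigma$ and $|v|=R\epsilon_n\le1/c$. By (13), every measurable $D'\subset D$ satisfies

$$
\int_{D'}\epsilon_n^{-1}|\eta_n^i-\sigma|\le C/R+cR|D'| .
$$

These quotients are thus uniformly integrable on $D$. By (12), $\epsilon_n^{-1}[\eta_n^i-\sigma-Q(z_n^i-Kx)]\to0$ in measure on $D$. Vitali's theorem gives convergence in $L^1(D)$. Subtract the relations for $i=1,2$ and use (14).

(2) For bounded $a\ge0$, let $q_a$ solve $-q'+Aq+aq=g$, $q(T)=g_T$. Then $q_a$ satisfies (31). Testing with approximations of $\operatorname{sign}q_a$ gives $\|aq_a\|_{L^1}\le\|g\|_{L^1}+\|g_T\|_{L^1}$. The family $\{q_a\}$ is bounded in $\mathcal V$, and it is precompact in $L^2(\Omega_T)$ by [20, Corollary 4].

By (12), $m_n=a_np_n$ with $0\le a_n\le1/\lambda_n$. Since $r_n\to0$, we have $p_n-q_{a_n}\to0$ in $\mathcal V$. So $\mathcal P$ lies in the weak closure of $\{q_a\}$. The bound on the total variation of $\mu$ passes to the closed convex hull. Inequality (31) passes to the weak closure, by compactness in $L^2$ and lower semicontinuity. ∎

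For the obstacle $x\ge0$ with a multiplier $\sigma$, take $h=\theta x$ in (16) and $q=\theta\sigma$ in (17), where $\theta\in C_c^\infty(\Omega_T)$. This gives $\mu x=0$ and $\sigma p=0$. With (31), these are the usual C-stationarity conditions.

We finish by showing that pointwise second derivatives cannot replace the secants.

**Example 14.** Let $V=H=Y=\mathbb R$, $A=B=1$, $f(t,x)=x$, $T=2$, and $\phi(x)=|x|+\frac23|x|^{3/2}$. The Yosida approximations of $\partial\phi$ are $C^1$ with bounded derivatives, and the hypotheses of [1, Theorem 12] hold. The function $x(t)=\frac32(t-1)$ is the state for $x_0=-\frac32$ and

$$
u=\tfrac32+(1+|x|^{1/2})\operatorname{sign}x .
$$

Put $w=\frac12 1_{[5/6,1]}$ and $\mathcal U_{ad}=\{u+\delta w:0\le\delta\le1\}$.

On $[0,1]$ we have $u+\delta w\le1\in\partial\phi(0)$ a.e., so comparison gives $x\le x(u+\delta w)\le0$ there. All admissible states therefore coincide on $[1,2]$. Moreover $uw\ge0$. Hence, for $z_d=x+c1_{(1,2]}$, the control $u$ minimizes $\int_0^2(|x(v)-z_d|^2+v^2)$.

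The linearized equation of [1] is $y'+\frac12|x|^{-1/2}y=w$, $y(0)=0$. Its solution is positive on $[1,2]$. The asserted optimality condition reads $-c\int_1^2y+\int_0^2uw\ge0$, which fails for large $c$.

Pointwise second derivatives can give the wrong equation even if the solution mapping is differentiable.

**Theorem 15.** *There are a compact embedding $V\subset H=\mathbb R\times\mathbb C\times\ell^2(\mathbb C)$, a symmetric $A$, a continuous convex $\phi:H\to\mathbb R$, a constant $c_*>0$, and a strong solution $x=S(b)$ with $f=0$, with the following properties.*

(1) *Each Yosida approximation $(\partial\phi)_\epsilon$ in $H$ is Gâteaux differentiable at every $x(t)$, with derivative*

$$
\operatorname{diag}\Big(\frac{c_*}{1+\epsilon c_*},\ \frac{c_*}{1+\epsilon c_*},\ \frac1\epsilon\Big).
$$

(2) *The mapping $S$ is Gâteaux differentiable at $b$. The operator $A$ vanishes on the factor $\mathbb C$, but the $\mathbb C$-component of $DS(b)w$ solves $h_1'+(c_*+i)h_1=w_1$.*

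Thus the linearization contains a rotation, which none of the derivatives in (1) shows.

*Proof.* Write points as $(s,z,(y_n)_{n\ge1})$, and let a dot denote the real inner product of $\mathbb C$. Put $V=\{\sum n|y_n|^2<\infty\}$ and $A(s,z,y)=(0,0,(ny_n))$. Choose a real $\chi\in C_c^\infty(\frac12,2)$ with $\sum_{n\in\mathbb Z}\chi(2^nr)^2=1$ for $r>0$. Define

$$
\gamma_n(s,z)=n^{-2}e^{in^4s}\chi(2^n|z|)\,z,\qquad\rho_n=n^22^{2-n},
$$

$$
\phi(s,z,y)=\tfrac{c_*}2(s^2+|z|^2)+\sum_{n\ge1}\rho_n|y_n-\gamma_n(s,z)| .
$$

At most two of the supports of the $\gamma_n$ meet at any point, and

$$
\rho_n|D^2\gamma_n|\le C\rho_n\big(n^62^{-n}+n^2+n^{-2}2^n\big)\le C'.
$$

For $c_*\ge2C'$, the functions

$$
\tfrac{c_*}2(s^2+|z|^2)+\sum\beta_n\cdot(y_n-\gamma_n),
$$

with $\beta$ finitely supported and $|\beta_n|\le\rho_n$, are therefore convex. Their supremum is $\phi$, and each of them touches $\phi$ where $y=\gamma(s,z)$. At such points,

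$$
\Big(c_*s-\sum\beta_n\cdot\partial_s\gamma_n,\quad c_*z-\sum(D_z\gamma_n)^*\beta_n,\quad\beta\Big)\in\partial\phi(s,z,y).\tag{32}
$$

Take $x(t)=(t,0,0)$ and $b=(1+c_*t,0,0)$.

Call $n$ active if $2^{-n-1}<|z|<2^{1-n}$. If $z=O(\delta)$, the active indices tend to infinity uniformly as $\delta\to0$, and $\gamma(s,z)=o(\delta)$ in $V$. For a fixed finitely supported $a$ and small $\delta$, (32) thus gives $(c_*s,c_*z,\delta a)\in\partial\phi(s,z,\gamma)$. The resolvent $(I+\epsilon\partial\phi)^{-1}$ is nonexpansive. It follows that its Gâteaux derivative at each $(s,0,0)$ is $(1+\epsilon c_*)^{-1}\operatorname{diag}(1,1,0)$. This proves (1).

For (2), let $(h_0,h_1)\in C^1([0,T];\mathbb R\times\mathbb C)$ vanish at $0$. Let $a(t)$ be continuous, with only finitely many components that are not identically zero. Put

$$
s=t+\delta h_0,\qquad z=\delta h_1,\qquad x_\delta=(s,z,\gamma(s,z)),\qquad\beta_n=-in^4\gamma_n+\delta a_n .
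$$

The map $\gamma$ is Lipschitz into $\ell^2$, so $x_\delta\in\mathcal W$. For small $\delta$ we have $|\beta_n|\le\rho_n$, and $a_n=0$ for active $n$. Since $(iz)\cdot z=0$,

$$
-\sum(D_z\gamma_n)^*\beta_n=\sum\chi(2^n|z|)^2\,iz=iz,\qquad
-\sum\beta_n\cdot\partial_s\gamma_n=\sum n^8|\gamma_n|^2=o(\delta).
$$

Furthermore,

$$
\tfrac d{dt}\gamma_n+n\gamma_n+\beta_n=\delta a_n+i\delta h_0'n^4\gamma_n+\delta D_z\gamma_nh_1'+n\gamma_n=\delta a_n+o(\delta).
$$

The errors are uniform in $t$ and occur in at most two components at a time. By (32), $x_\delta$ is a strong solution with forcing

$$
b+\delta\big(h_0'+c_*h_0,\ h_1'+(c_*+i)h_1,\ a\big)+o(\delta).
$$

Also $x_\delta=x+\delta(h_0,h_1,0)+o(\delta)$ in $\mathcal X$. These directions of forcing are dense in $\mathcal V^*$, and $S$ is Lipschitz continuous. This proves (2). ∎

**Remark 16.** Theorem 11 gives necessary conditions only, and with terminal constraints $\nu_0$ may vanish. It covers distributed and terminal observations, including the cost of [1, Theorem 13]. Observations at intermediate instants or of $x'$, which [1] also admits, are not treated.
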